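# A Super-polylogarithmic Lower Bound and a Subpolynomial Upper Bound for Multi-class Domain Generalization with Balanced Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Deshmukh et al. (2019) proved a generalization bound for $c$-class domain generalization that is logarithmic in $c$ at a fixed norm $R$. Separating $c$ classes forces $R$ to grow, so their bound requires $\Omega(c)$ training domains even if every domain contains all classes in equal proportions. We study how far this number can be reduced for separable data and kernels of rank $m$. No learner achieves a bound polynomial in $m$, $\log c$ and $\log R$: for every $A\ge3$, order $(\log c)^{A/3}$ domains are necessary already at rank $O((\log\log c)^A)$, however large the domains are. On the other hand, $c^{o(1)}$ sufficiently large domains suffice whenever $m=o(\log c)$ and $\log R=c^{o(1)}$. This gain requires a different algorithm, since every learner that outputs a predictor from the kernel's own function space needs $\Omega(c)$ domains at rank six.

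## 1 Introduction

In domain generalization (DG), a classifier is trained on labeled samples from several distributions and applied to an unlabeled sample from a new one. The scarce resource is usually the number of training domains, since each stands for another patient, device or site.

In many applications each domain contains all the classes. The motivating example of Deshmukh et al. (2019) is a launch of $c$ satellites, where the classes are the satellites and a domain is a launch. A linear classifier in dimension $m$ has $m$ parameters per class, and each such domain supplies examples of every class. This suggests that about $m$ domains should suffice, perhaps up to logarithmic factors like those in their bound. The standard guarantees ask for at least order $c$ domains. We show that, in low dimension, the truth lies strictly between these two answers.

### 1.1 Formal Problem Statement

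Let $\mathcal X$ be the feature space, let $[c]=\{1,\dots,c\}$ be the label space, and let $\mu$ be a distribution over distributions on $\mathcal X\times[c]$. Draw $N$ training domains and one test domain independently from $\mu$, and draw $n$ independent examples from each.

A *learner* is any randomized procedure that receives the labeled training samples and the unlabeled test sample, and labels the test sample. Its *error* is the expected fraction of test points that it mislabels. It may know the kernel and the parameters in our assumptions, but not $\mu$. Logarithms are natural unless a base is shown.

### 1.2 Related Problems

Our question is closely related to two-query locally decodable codes (Katz and Trevisan, 2000) and to two-server private information retrieval (PIR). The weight vector of a class plays the role of a code symbol. A balanced domain plays the role of a perfect matching of symbols, each pair of which decodes the same bit.

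Our main lower bound adapts the matching-vector PIR scheme of Dvir and Gopi (2016), which builds on Efremenko (2012). That scheme decodes by modular arithmetic, whereas a classifier can only compare real linear forms. We therefore use a pair of matrices over $\mathbb F_2$ and $\mathbb R$, in the manner of Frankl and Wilson (1981) and Alon (1998). A recent preprint (arXiv:2612.15483) gives much cheaper PIR. We do not know whether it has a real analogue of the kind needed here.

### 1.3 Prior Work on Domain Generalization

Blanchard et al. (2011, 2021) introduced the model and the kernel method, and Deshmukh et al. (2019) extended the analysis to many classes. Wang et al. (2026) give further Rademacher bounds. Dwork, Hu and Shao (2025) characterize the number of domains, under a related criterion, by a domain shattering dimension, which they compare with the VC dimension. To our knowledge, neither a sublinear upper bound nor a super-polylogarithmic lower bound in $c$ was known for low-dimensional linear classifiers on balanced domains.

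### 1.4 Analysis of Multi-class Classification

With independent examples, norm-based bounds can be logarithmic in $c$ (Lei et al., 2019). Without a norm constraint, order $mc$ examples suffice at constant accuracy (Daniely and Shalev-Shwartz, 2014); see Liu and Li (2026) for the Natarajan dimension. Keeping one example per domain transfers such bounds to DG, but makes no use of balance. Daniely and Shalev-Shwartz also showed that improper learning is essential for some multi-class problems.

Our upper bound borrows four tools: leave-one-out prediction (Haussler et al., 1994), the information counting of Katz and Trevisan (2000), decorrelation by conditioning on random coordinates (Montanari, 2008; Raghavendra and Tan, 2012), and hashing by random signs (Charikar, 2002).

### 1.5 Summary of Contributions and Outline

For balanced domains we prove (1) a super-polylogarithmic lower bound on the number of domains for all learners, (2) a linear lower bound for all proper learners, and (3) an upper bound that is subpolynomial in $c$ at rank $o(\log c)$ and of order $m\sqrt c$, up to logarithms, at every rank.

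Section 2 recalls the kernel method. Section 3 states the results and outlines the proofs, which are given in full in the appendices.

## 2 Kernel-Based Learning Algorithm

The method uses a kernel $\bar k$ on pairs $(P_X,x)$ consisting of a marginal distribution and a point. We consider kernels of rank at most $m$, that is, kernels with a feature map $\psi(P_X,x)\in\mathbb R^m$. The random Fourier feature implementation of Deshmukh et al. has this form. A predictor $\mathbf f=(f_1,\dots,f_c)$ has components $f_y=\langle w_y,\psi\rangle$, and
$$\mathcal F_{p,R}=\Big\{\mathbf f:\ \big(\textstyle\sum_y\|w_y\|^p\big)^{1/p}\le R\Big\},\qquad p\ge1 .$$

We call a learner *proper* if it selects some $\mathbf f$, of any norm, from the training data and predicts $\arg\max_y f_y(\widehat P_X,x)$. Here $\widehat P_X$ is the empirical test marginal, and ties go to the smallest label. Regularized empirical risk minimization is proper for every loss and regularizer.

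For kernels bounded by one and the Crammer–Singer loss, Theorem 1 of Deshmukh et al. contains a term of order
$$R\,c^{\frac12-\frac1{\max\{2,p\}}}N^{-1/2}\log^{3/2}(cN).\tag{1}$$
Suppose that every class occurs and is separated with margin one. Then $\|w_y-w_z\|\ge1$ for $y\ne z$, so all but one of the weight vectors have norm at least $1/2$. Hence $R\ge(c-1)^{1/p}/2$, and for every $p$ the term (1) is small only if $N=\Omega(c)$. At fixed rank, a volume argument shows that even $\max_y\|w_y\|$ is at least $(c^{1/m}-1)/2$. We therefore look for bounds that involve the norm only through $\log R$.

## 3 Generalization Error Analysis

We use three assumptions.

**A I.** The feature map takes values in the unit ball of $\mathbb R^m$, and
$$\|\psi(P,x)-\psi(P',x)\|\le L_\psi\|\Phi(P)-\Phi(P')\|^\alpha .$$
Here $\alpha\in(0,1]$, and $\Phi$ is the mean embedding of a kernel bounded by one into a separable Hilbert space.

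**A II.** Some $\mathbf f\in\mathcal F_{p,R}$ has zero Crammer–Singer risk. That is, $f_Y(P_X,X)\ge1+\max_{z\ne Y}f_z(P_X,X)$ almost surely.

**A III.** $\mathbb E_{P\sim\mu}\sum_yP(Y=y)^2\le\beta/c$.

After normalization, finite-rank kernels that satisfy the assumptions of Deshmukh et al. satisfy A I. Condition A III always holds with $\beta=c$. It holds with $\beta=1$ exactly when almost every domain has uniform labels.

We call an instance *standard* if A I–A III hold with $L_\psi=0$, $\beta=1$, $p=1$ and $R=c^{11}$. Since $\mathcal F_{1,R}\subseteq\mathcal F_{p,R}$, lower bounds for standard instances apply to every $p$.

### 3.1 Main Results

**Theorem 1 (Lower bound for all learners).** *Let $A\ge3$ be an integer, let $s\ge2$ be a power of two, and put $D=A^{As}$. Let $c=2^K$ for an integer $K\ge A^{3s}$, and let $m\ge(eAs)^A+5$. There is a kernel of rank at most $m$ such that, for all $N$ and $n$, every learner has error at least*
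$$\tfrac12\,(1-N/D)$$
*on some standard instance. This remains true if the learner is given the training distributions and the test marginal exactly.*

**Theorem 2 (Lower bound for proper learners).** *For every even $c$ there is a kernel of rank at most six such that, for all $N$ and $n$, every proper learner has error at least $\frac14(1-2N/c)$ on some standard instance.*

**Theorem 3 (Upper bound).** *There is an absolute constant $C$ with the following property. Let $c\ge2$, $R\ge2$, $\varepsilon\in(0,1)$ and $\Lambda=\log_2(4c/\varepsilon)$. Let $\Psi$ be either of*

*(a) $\Psi=(\log R)^2\exp\big(C\sqrt{m\Lambda\log(e\Lambda/m)}\big)$, if $m\le\Lambda$;*

*(b) $\Psi=Cm\sqrt c\,\log c\,\log R$, for any $m$.*

*There is a learner that uses*
$$N\le\varepsilon^{-4}\,(\beta+c/n)\,\Psi$$
*training domains and has error at most $\varepsilon$ under A I–A III, provided that*
$$n\ge6\,(4L_\psi R)^{2/\alpha}\log\big(4(N+1)/\varepsilon\big).\tag{2}$$

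Condition (2) pays for estimating the marginals, as does the first term in the bound of Deshmukh et al. It is vacuous when $L_\psi=0$.

Fix $n=c$. Let $N^*(c,m)$ be the least $N$ such that, for every kernel of rank at most $m$, some learner has error at most $1/8$ on all standard instances.

**Corollary 1.** *For every integer $A\ge3$, along an infinite sequence of $c$ with $m=O_A((\log\log c)^A)$,*
$$\tfrac12(\log_2c)^{A/3}\le N^*(c,m)\le\exp\big((\log c)^{1/2+o(1)}\big).$$
*Along another infinite sequence, with $m\le\sqrt{\log c}$,*
$$(\log c)^{\Omega(\log\log c/\log\log\log c)}\le N^*(c,m)\le\exp\big((\log c)^{3/4+o(1)}\big).$$
*In particular, no polynomial in $m$, $\log c$ and $\log R$ bounds the number of balanced domains needed.*

*Proof.* Let $s\to\infty$ in Theorem 1. For the first claim take $K=A^{3s}$, so that $D=K^{A/3}$. For the second take $A=s$, $K=s^{8s}$ and $m=s^{3s}$, so that $D=K^{s/8}$. The upper bounds follow from Theorem 3(a). ∎

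Theorems 2 and 3(a) together give a nearly linear separation.

**Corollary 2.** *For even $c$, proper learners need at least $c/4$ domains to reach error $1/8$ at rank six, whereas $N^*(c,6)\le\exp(O(\sqrt{\log c\,\log\log c}))$.*

**Remark 1.** The factor $\beta+c/n$ in Theorem 3 is necessary. Let $\beta=c/g$ for an integer $g\le c/2$. Split the points $x=1,\dots,g\lfloor c/(2g)\rfloor$ into blocks of size $g$, and let a domain be uniform on a uniformly chosen block. An independent fair bit decides whether $x$ has label $2x-1$ or $2x$. Give classes $2a-1$ and $2a$ the score $-2(x-a)^2$, and add one to the selected class. This has rank three, margin one and norm polynomial in $c$.

There are at least $c/4$ bits, and each domain reveals at most $\min\{n,g\}$ of them. Error $1/4$ therefore requires $N\ge c/(8\min\{n,g\})\ge(\beta+c/n)/16$. So for $3\le m=o(\log c)$, $R=c^{11}$, $L_\psi=0$ and fixed $\varepsilon\le 1/4$, the optimal number of domains is $(\beta+c/n)\,c^{o(1)}$.

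### 3.2 Sketch of Proof

Theorem 1 rests on two low-rank matrices whose entrywise product is the identity.

**Lemma 1.** *Let $A,s,D$ be as in Theorem 1. There are $G\in\{0,1\}^{D\times D}$ and $B\in[-1,1]^{D\times D}$ such that*
$$G_{ij}B_{ij}=\mathbf 1\{i=j\},\qquad\operatorname{rank}_{\mathbb F_2}G\le A^{3s},\qquad\operatorname{rank}_{\mathbb R}B\le(eAs)^A .$$

The matrix $G$ defines $D$ perfect matchings of the classes, one for each domain, and $B$ supplies the features. We obtain classifiers with $D$ independent switches. Switch $i$ exchanges the two labels of every matched pair in domain $i$ and changes no label in any other domain. Theorem 2 uses only the convexity of a proper learner's decision regions.

For Theorem 3, the minimax theorem lets us assume a prior on the weights. Because the domains are balanced, there is a stage of training at which the event that a test point has label $y$ says little about any small set of weight vectors assigned to $y$ in advance (Lemma 3).

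We then choose these sets so that such near-independence forces the label to be almost known (Lemma 4). The choice uses a tree of candidate lists. At each node we condition on a few weight vectors to decorrelate the list, and then hash its classes using samples from the posterior. Low rank ensures that each class enters few children. Near-independence ensures that the true label follows the branch selected by the maximal score.

## 4 Conclusion and Future Work

Balanced domains reduce the number of domains needed at low rank from linear to subpolynomial in $c$. They cannot reduce it to a polynomial in $m$, $\log c$ and $\log R$, and in the worst case proper learners still need linearly many.

A gap remains in Corollary 1, and we do not know whether a polylogarithmic bound holds at each fixed rank. Theorem 3 assumes separability, and its learner is not computationally efficient. Removing either limitation is open.

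## Appendix A. Proof of Theorem 1

### A.1 Proof of Lemma 1

Index rows and columns by the words of length $As$ over $[A]$. Let $d(i,j)$ be the Hamming distance, and put
$$G_{ij}=\mathbf 1\{s\text{ divides }d(i,j)\},\qquad B_{ij}=\prod_{t=1}^A\Big(1-\frac{d(i,j)}{ts}\Big).$$
Then $G_{ij}B_{ij}=\mathbf 1\{i=j\}$. If $d(i,j)/s\in[r,r+1]$ for an integer $0\le r<A$, then $|B_{ij}|\le r!\,(A-r)!/A!\le1$.

Over any field, the functions of $j$ that depend on at most $r$ letters span a space of dimension at most $\binom{As}{r}A^r\le(eA^2s/r)^r$. Each row of $B$ is a polynomial of degree at most $A$ in the indicators $\mathbf 1\{i_l\ne j_l\}$. Taking $r=A$ gives $\operatorname{rank}_{\mathbb R}B\le(eAs)^A$.

By Lucas' theorem, $\binom d{2^t}\bmod2$ is the $t$-th binary digit of $d$. Hence, over $\mathbb F_2$,
$$G_{ij}=\prod_{0\le t<\log_2s}\Big(1+\binom{d(i,j)}{2^t}\Big).$$
Each binomial coefficient is an elementary symmetric polynomial in the same indicators, so the product has degree less than $s$. Taking $r=s$ gives $\operatorname{rank}_{\mathbb F_2}G\le(eA^2)^s\le A^{3s}$. ∎

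### A.2 Construction of the domains

Write $G_{ij}=\langle v_i,u_j\rangle$ with $u_j,v_i\in\mathbb F_2^K$. Since $G_{ii}=1$, we have $v_i\ne0$. Identify the classes with $\mathbb F_2^K$, and fix a bijection $y\mapsto\bar y$ onto $\{0,\dots,c-1\}$. The characters $\omega_j(y)=(-1)^{\langle u_j,y\rangle}$ satisfy
$$\omega_j(y)-\omega_j(y+v_i)=2\,\omega_j(y)\,G_{ij}.\tag{3}$$

Let $B_i$ be the $i$-th row of $B$, let $E$ be the row space, and let $\Pi$ be the orthogonal projection onto $E$. Take $\mathcal X=[D]\times\mathbb F_2^K$. For $(i,y)\in\mathcal X$ put $y'=y+v_i$, and let $\gamma_{i,y}\in\mathbb R^5$ be the coefficient vector of $t\mapsto(t-\bar y)^2(t-\bar y')^2$. This quartic is the usual way to expose an edge of the cyclic polytope.

For $\theta\in\{\pm1\}^D$, define vectors in $E\times\mathbb R^5$, a space of dimension at most $m$, by
$$\psi_0(i,y)=\big(\omega_i(y)B_i,\ \gamma_{i,y}\big),\qquad w_z=\Big(\Pi\big(\theta_j\omega_j(z)\big)_{j\le D},\ -(2D+1)(1,\bar z,\dots,\bar z^4)\Big).$$
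The score of class $z$ at $(i,y)$ is
$$\omega_i(y)\sum_j\theta_j\omega_j(z)B_{ij}-(2D+1)(\bar z-\bar y)^2(\bar z-\bar y')^2 .$$
It is at least $-D$ for $z\in\{y,y'\}$ and at most $-D-1$ otherwise. By (3), the score of $y$ minus the score of $y'$ is
$$2\,\omega_i(y)\sum_j\theta_j\omega_j(y)G_{ij}B_{ij}=2\theta_i .$$
So $(i,y)$ is assigned, with margin at least one, to $y$ if $\theta_i=1$ and to $y+v_i$ if $\theta_i=-1$.

Let domain $i$ be uniform on $\{i\}\times\mathbb F_2^K$ with these labels, and let $\mu_\theta$ be uniform on the $D$ domains. Every domain has uniform labels, and no marginal depends on $\theta$.

Since $\log_2D\le A^2s\le K$, we have $D\le c$. Hence $\|\psi_0\|\le\sqrt D+c^4\le2c^4$ and $\|w_z\|\le\sqrt D+(2D+1)c^4\le4c^5$. Take $\psi=\psi_0/(2c^4)$ and multiply the weights by $2c^4$. Their norms sum to at most $8c^{10}\le c^{11}$, so every $\mu_\theta$ is standard.

### A.3 Control of the error

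Draw $\theta$ uniformly. With probability at least $1-N/D$, the index $i$ of the test domain differs from all training indices. Conditionally on this event and on everything the learner sees, $\theta_i$ is uniform. Changing $\theta_i$ changes every test label, so each prediction is wrong with probability at least $1/2$. Some fixed $\theta$ has error at least the average. ∎

## Appendix B. Proof of Theorem 2

Let $c=2d$ and $\mathcal X=[d]^2\times\{-1,0,1\}$, and put
$$\psi(u,v,t)=c^{-2}(1,u,u^2,v,v^2,t).$$
Fix $\theta\in\{\pm1\}^d$, and let $U,V$ be independent and uniform on $[d]$. Domain $i\in[d]$ is the equal mixture of the point $(U,i,\theta_i)$ with label $U$ and the point $(U,V,0)$ with label $d+V$. Its labels are uniform. Let $\mu_\theta$ be uniform on these domains.

For $a\in[d]$ take the scores
$$f_a=-4(u-a)^2,\qquad f_{d+a}=1-2\theta_at-4(v-a)^2 .$$
At $(u,i,\theta_i)$ the correct score is $0$ and all others are at most $-1$. At $(u,v,0)$ the correct score is $1$ and all others are at most $0$. Each weight vector has norm at most $17d^2c^2\le5c^4$, so $\mu_\theta$ is standard.

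A proper predictor has convex decision regions in feature space. If it predicts $u$ at both $(u,v,1)$ and $(u,v,-1)$, then it predicts $u$ at $(u,v,0)$, which is wrong.

Draw $\theta$ uniformly, and condition on the training indices, the training data and the learned predictor. For each of the at least $d-N$ unseen indices $v$, the sign $\theta_v$ is still uniform. For such $v$ and every $u$, the expected number of mistakes on the two points $(u,v,0)$ and $(u,v,\theta_v)$ is therefore at least $1/2$. Each of these points has test probability $1/(2d^2)$. The error, averaged over $\theta$, is at least $d(d-N)/(4d^2)=\frac14(1-2N/c)$. ∎

## Appendix C. Proof of Theorem 3

### C.1 Probes

Put $h=m\log(1+8R)$. Call a random tuple $W=(w_1,\dots,w_c)$ *smoothed* if $w_y=w_y^\circ+\xi_y$, where:

- $W^\circ$ takes finitely many values, and $\|w_y^\circ\|\le R$;
- the $\xi_y$ are independent, uniform on the ball of radius $1/8$ in $\mathbb R^m$, and independent of $W^\circ$.

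A *$q$-probe* builds a record in finitely many steps. In each step it either reads one vector $w_y$ or draws from a distribution using fresh randomness. The index or distribution is determined by the record so far, and at most $q$ vectors are read. A probe may be designed with knowledge of the law of $W$. We use the same symbol for a probe and its final record.

**Lemma 2.** *Let $W$ be smoothed and let $Z$ be a $q$-probe. Then $I(Z;W^\circ)\le qh$. Under the conditional law given $Z$, every unread $w_y$ has a density and satisfies $I(w_y;(w_z)_{z\ne y})\le h$.*

*Proof.* By induction on the steps, conditionally on the record, the unread $\xi_y$ remain independent, uniform, and independent of $W^\circ$. So an unread $w_y$ has a density supported in the ball of radius $R+1/8$. Comparing differential entropies gives, conditionally on the record,
$$I(w_y;W^\circ)\le m\log\frac{R+1/8}{1/8}=h .$$
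Fresh draws add no information, so the chain rule gives the first claim. Given $W^\circ$ and the record, $w_y$ is independent of the other vectors. Data processing gives the last claim. ∎

For a random label $Y$ and probes $Z_1,\dots,Z_c$, which may share randomness, define
$$\Delta(Y;Z_1,\dots,Z_c)=\sup_g\big|\mathbb E\,g_Y(Z_Y)-\mathbb E\,g_{Y'}(Z_{Y'})\big|.\tag{4}$$
Here $Y'$ has the law of $Y$ and is independent of everything else. The supremum is over measurable functions $g_1,\dots,g_c$ with values in $[0,1]$. Replacing $g$ by $1-g$ shows that the absolute value can be dropped.

### C.2 Control of the dependence

Let $W$ be smoothed, and let $(Y_{ij})$ be an $(N+1)\times n$ array of labels determined by $W^\circ$. Its rows represent domains. Independently, draw a uniform ordering $i_1,\dots,i_{N+1}$ of the rows and a uniform $J\in[n]$. Put $Y=Y_{i_{N+1},J}$.

Let $F_t$ consist of $i_1,\dots,i_t$ and the labels in these rows, and let $G_t=(F_t,i_{N+1},J)$. For $t\le N$, the law of $W$ given $G_t$ equals its law given $F_t$, and this law is smoothed.

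**Lemma 3.** *Let $N=ab$ for positive integers $a,b$. There is $t<N$ with the following property. For each value of $F_t$, choose $q$-probes $Z_1,\dots,Z_Q$. For each value of $G_t$, choose a map $\lambda:[c]\to[Q]$. Let $\chi_\lambda$ be the probability that $\lambda(Y)$ is unchanged when $J$ alone is redrawn. Then*
$$\mathbb E\,\Delta(Y;Z_{\lambda(1)},\dots,Z_{\lambda(c)})\le\sqrt{\frac{\log c}{2a}}+\sqrt{\frac{\chi_\lambda Qqh}{2b}},$$
*where $\Delta$ is computed conditionally on $G_t$.*

*Proof.* The entropies $H(Y\mid G_s)$ are nonincreasing in $s$ and lie in $[0,\log c]$. Choose $t\in\{0,b,\dots,(a-1)b\}$ such that
$$H(Y\mid G_t)-H(Y\mid G_{t+b})\le(\log c)/a.\tag{5}$$

For $t\le s<t+b$ and $u\in[Q]$, let $\tau_{u,s}$ be the total variation distance between the law of $Z_u$ given $F_s$ and its law given $F_s$, $i_{N+1}$ and the labels in row $i_{N+1}$. Given $F_s$, the indices $i_{s+1}$ and $i_{N+1}$ have the same law, and each is independent of $(W^\circ,Z_u)$. Pinsker's inequality therefore gives
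$$\mathbb E\tau_{u,s}^2\le\tfrac12I(Z_u;F_{s+1}\mid F_s).$$
By the chain rule, data processing and Lemma 2, the sum over $s$ is at most $\frac12I(Z_u;W^\circ\mid F_t)\le qh/2$. Fix $s$ such that $\sum_u\mathbb E\tau_{u,s}^2\le Qqh/(2b)$.

Take test functions, which may depend on $G_t$, and write $g_y$ for $g_y(Z_{\lambda(y)})$. Conditioning on $G_s$ and on the labels in row $i_{N+1}$ gives
$$\mathbb Eg_Y\le\mathbb E\sum_y\Pr(Y=y\mid G_s)\,\mathbb E[g_y\mid G_s]+\mathbb E\tau_{\lambda(Y),s}.\tag{6}$$

Let $\pi_u$ be the fraction of values of $J$ for which $\lambda(Y)=u$. Then $\mathbb E\sum_u\pi_u^2=\chi_\lambda$. Since $\tau_{u,s}$ does not depend on $J$, the last term of (6) equals $\mathbb E\sum_u\pi_u\tau_{u,s}$. By Cauchy–Schwarz, it is at most $\sqrt{\chi_\lambda Qqh/(2b)}$.

In the first term, replace $\Pr(Y=y\mid G_s)$ by $\Pr(Y=y\mid G_t)$. By (5) and Pinsker's inequality, this costs at most $\sqrt{(\log c)/(2a)}$. By the tower property, what remains is
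$$\mathbb E\sum_y\Pr(Y=y\mid G_t)\,\mathbb E[g_y\mid G_t]=\mathbb Eg_{Y'}.$$
Finally, take the supremum over the test functions separately for each of the finitely many values of $G_t$. ∎

### C.3 Control of the Bayes error

The probes in the next lemma do not depend on the test point. This is what allows us to combine it with Lemma 3.

**Lemma 4.** *Let $k\ge32m$ and $L\ge1$ be integers, and put*
$$T=(ek/m)^m,\qquad r=\lceil8T^2kh2^k\rceil,\qquad q=3rT^L .$$
*For every smoothed $W$ there are $q$-probes $Z_1,\dots,Z_c$ with the following property. If $x\ne0$ and $Y=\arg\max_y\langle w_y,x\rangle$ is almost surely unique, then*
$$1-\max_y\Pr(Y=y)\le3(2k+1)^L\,\Delta(Y;Z_1,\dots,Z_c)+c\,2^{-kL/2}.$$

*Proof.* **Construction.** Consider a tree of depth $L$ in which the children of a node are indexed by $\{0,1\}^k$. Each node $v$ has a list $S_v$ of classes, and the root has list $[c]$. At an internal node $v$ we perform two steps.

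1. Let $U$ be the set of classes in $S_v$ that were not read at a strict ancestor. If $U\ne\emptyset$, draw $\rho$ uniformly from $\{0,\dots,r-1\}$, draw $z_1,\dots,z_\rho$ independently and uniformly from $U$, and read their vectors. Let $H_v$ be the record of everything drawn or read at the strict ancestors and in this step.

2. Using fresh randomness, draw $W^1,\dots,W^{2k}$ independently from the law of $W$ given $H_v$. Define
$$\sigma_y(x)=\big(\mathbf 1\{\langle w_y^{2j-1},x\rangle<\langle w_y^{2j},x\rangle\}\big)_{j\le k},\qquad\Sigma_y=\{\sigma_y(x):x\ne0\}.$$
The child indexed by $\sigma$ receives the list $\{y\in S_v:\sigma\in\Sigma_y\}$.

At a leaf, read the first class of its list that was not read at a strict ancestor, if there is one.

The probe $Z_y$ performs these operations at all nodes whose lists contain $y$, and then reads $w_y$. Homogeneous halfspaces in $\mathbb R^m$ have VC dimension $m$, so Sauer's lemma gives $|\Sigma_y|\le T$. Thus $y$ belongs to at most $2T^L$ lists, and $Z_y$ is a $q$-probe.

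**The lists shrink.** Fix $y$. If $y\in S_v$, let $\nu_v$ be the number of classes in $S_v\setminus\{y\}$ that were not read at a strict ancestor. Otherwise let $\nu_v=0$. We claim that, conditionally on the record at the strict ancestors of an internal node $v$,
$$\mathbb E\sum_{v'\text{ child of }v}\nu_{v'}\le2^{-k/2}\,\nu_v.\tag{7}$$
We may assume $\nu_v\ge1$. The sum on the left equals the sum of $|\Sigma_y\cap\Sigma_z|$ over those $z\in U\setminus\{y\}$ that remain unread after step 1.

For $z\ne y$, let $I_z$ be the mutual information between $w_y$ and $w_z$ under the law given $H_v$. It vanishes if either vector has been read in $H_v$. Put $I_y=0$. Extend $z_1,\dots,z_\rho$ to an independent uniform sequence $z_1,\dots,z_r$. For a fixed sequence, sum $\mathbb EI_{z_{\rho+1}}$ over the $r$ values of $\rho$. By the chain rule, the result is the mutual information between $w_y$ and the vectors listed before the first occurrence of $y$, or all listed vectors if $y$ does not occur. By Lemma 2, this is at most $h$. Hence the average of $\mathbb EI_z$ over $U$ is at most $h/r$. Since $|U|\le2\nu_v$, its average over $U\setminus\{y\}$ is at most $2h/r$.

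Now condition on $H_v$, and let $z$ be unread. The differences $w_z^{2j-1}-w_z^{2j}$ are independent, symmetric and absolutely continuous. Almost surely any $m$ of them are linearly independent, so every pattern in $\Sigma_z$ is attained without ties, after perturbing $x$ if necessary. Negating one difference therefore flips the corresponding bit throughout $\Sigma_z$. It follows that $\Pr(\sigma\in\Sigma_z)$ is the same for every $\sigma$, and hence is at most $T2^{-k}$.

If the samples of $w_y$ and $w_z$ were independent, we would have $\mathbb E|\Sigma_y\cap\Sigma_z|\le T^22^{-k}$. Their actual joint law has Kullback–Leibler divergence $2kI_z$ from the product law. Pinsker's inequality gives
$$\mathbb E\big[|\Sigma_y\cap\Sigma_z|\ \big|\ H_v\big]\le T^22^{-k}+T\sqrt{kI_z}.$$
By Jensen's inequality, the left side of (7) is at most $\nu_v\big(T^22^{-k}+T\sqrt{2kh/r}\big)$. Each of the two terms in parentheses is at most $2^{-k/2-1}$. For the first, use $2\log_2(eu)\le u/2-1$ at $u=k/m\ge32$. For the second, use the definition of $r$. This proves (7).

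Let $\mathcal B_y$ be the event that some leaf has $\nu_v>0$. It is determined by $Z_y$. Iterating (7) gives
$$\Pr(\mathcal B_y)\le c\,2^{-kL/2}.\tag{8}$$

**The true label stays on one path.** Fix $x$, write $\Delta$ for the quantity (4), and put $M(W)=\max_z\langle w_z,x\rangle$. Starting at the root, repeatedly move to the child
$$\sigma^*=\big(\mathbf 1\{M(W^{2j-1})<M(W^{2j})\}\big)_{j\le k},$$
computed from the samples at the current node. Let $S_l$ and $H_l$ be the list and the record at depth $l$ on this path. The record identifies the node. Given $H_l$, the samples at that node and $W$ are independent and identically distributed. Write $M=M(W)$ and
$$\varphi_l(t)=\Pr(M<t\mid H_l)+\tfrac12\Pr(M=t\mid H_l).$$

Let $y\in S_l$ and $V=\langle w_y,x\rangle$, so that $V\le M$. Take two conditionally independent copies $(V^1,M^1)$ and $(V^2,M^2)$. If $\mathbf 1\{V^1<V^2\}\ne\mathbf 1\{M^1<M^2\}$, then
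$$V^1<M^2\le M^1\qquad\text{or}\qquad V^2\le M^1<M^2 .$$
The conditional probabilities of these two events sum to $2\,\mathbb E[\varphi_l(M)-\varphi_l(V)\mid H_l]$. Moreover, $y\notin S_{l+1}$ implies $\sigma_y(x)\ne\sigma^*$. With $\delta_l=\Pr(Y'\notin S_l)$, a union bound over the $k$ bits gives
$$\delta_{l+1}-\delta_l\le2k\,\mathbb E\Big[\mathbf 1\{Y'\in S_l\}\big(\varphi_l(M)-\varphi_l(\langle w_{Y'},x\rangle)\big)\Big].\tag{9}$$

The probe $Z_y$ contains the path for as long as $y$ remains in its lists. So both $\mathbf 1\{y\in S_l\}$ and $\mathbf 1\{y\in S_l\}\varphi_l(\langle w_y,x\rangle)$ are functions of $Z_y$. Apply (4) to each, and use $\langle w_Y,x\rangle=M$:
$$\mathbb E\big[\mathbf 1\{Y'\in S_l\}\varphi_l(\langle w_{Y'},x\rangle)\big]\ge\mathbb E\big[\mathbf 1\{Y\in S_l\}\varphi_l(M)\big]-\Delta\ge\mathbb E\varphi_l(M)-\delta_l-2\Delta .$$
Substituting in (9) yields $\delta_{l+1}+2\Delta\le(2k+1)(\delta_l+2\Delta)$. Since $\delta_0=0$,
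$$\Pr(Y\notin S_L)\le\delta_L+\Delta\le2(2k+1)^L\Delta-\Delta.\tag{10}$$

**The label is almost determined.** Let $\widehat Y$ be the class with the highest score among those read on the path, including its leaf. Break ties by a fixed order, and put $\widehat Y=1$ if no class was read. If $Y\in S_L$ and $\mathcal B_Y$ fails, then $Y$ is read at the leaf at the latest, so $\widehat Y=Y$. By (4) and (8), $\Pr(\mathcal B_Y)\le c2^{-kL/2}+\Delta$.

The indicator $g_y=\mathbf 1\{y\in S_L,\ \widehat Y=y\}$ is a function of $Z_y$, and $Y'$ is independent of $\widehat Y$. Together with (10), this gives
$$\max_y\Pr(Y=y)\ge\mathbb Eg_{Y'}\ge\mathbb Eg_Y-\Delta\ge1-\big(2(2k+1)^L+1\big)\Delta-c2^{-kL/2}.$$
The lemma follows. ∎

### C.4 Combination of bounds

Let $N=ab$, with $a$ and $b$ chosen below. Fix vectors $x_{ij}$ in the unit ball, for $i\le N+1$ and $j\le n$. Call a label array $\mathbf y$ *admissible* if weight vectors of norm at most $R$ produce it with margin $1/2$. Let $\chi(\mathbf y)$ be the probability that two independent uniform positions in a uniform row have the same label.

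A *rule* predicts each entry $y_{ij}$ from $(i,j)$ and the labels outside row $i$. Its loss is the fraction of entries that it gets wrong. There are finitely many admissible arrays and finitely many deterministic rules.

Take any prior on admissible arrays, and put $\bar\chi=\mathbb E\chi(\mathbf y)$. Choose weights $W^\circ$ for each array and smooth them. Each score changes by at most $1/8$, so the labels remain the unique maximizers. Admissibility also implies $x_{ij}\ne0$. In each case of the theorem we find $\Gamma$ and $q$, independent of the points, the prior, $a$ and $b$, such that some randomized rule has expected loss at most
$$\frac\varepsilon4+\Gamma\left(\sqrt{\frac{\log c}{2a}}+\sqrt{\frac{\bar\chi\,c\,qh}{2b}}\right).\tag{11}$$
In both cases $t$ is the index given by Lemma 3.

**Case (a).** Put
$$\Xi=\sqrt{m\Lambda\log(e\Lambda/m)},\qquad k=\lceil32\,\Xi\rceil,\qquad L=\lceil2\Lambda/k\rceil .$$
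Since $m\le\Lambda$, we have $\max\{m,\sqrt\Lambda\}\le\Xi\le\Lambda$. Also $c2^{-kL/2}\le\varepsilon/4$. Apply Lemma 4 to the law of $W$ given $F_t$. Then apply Lemma 3 with $Q=c$ and $\lambda$ the identity, so that $\chi_\lambda=\bar\chi$. Predicting the most likely label given $G_t$ achieves (11) with $\Gamma=3(2k+1)^L$ and $q=3rT^L$.

We have $\log T\le k$. Since $k\le33\Lambda$, we also have $\log T\le5m\log(e\Lambda/m)$. Hence $L\log T\le k+10\,\Xi^2/k=O(\Xi)$. As $2k+1\le T$, it follows that $\Gamma=e^{O(\Xi)}$ and $q=h\,e^{O(\Xi)}$.

**Case (b).** Put $d=\lceil\sqrt c\,\rceil$. Let $\gamma,\gamma':[c]\to[d]$ be the first coordinates of two independent uniform injections of $[c]$ into $[d]^2$. Using fresh randomness, draw a label array from the posterior given $F_t$. The rule predicts its entry $z$ at $(i_{N+1},J)$.

For $(u,u')\in[d]^2$, let $Z_{u,u'}$ read the at most $2d$ classes in $\gamma^{-1}(u)\cup\gamma'^{-1}(u')$. Put $\lambda(y)=(\gamma(y),\gamma'(z))$. We apply Lemma 3 for each value of the auxiliary randomness and then average. Distinct classes collide under $\gamma$, and independently under $\gamma'$, with probability at most $1/d$. So the average of $\chi_\lambda$ is at most $2\bar\chi+d^{-2}\le3\bar\chi$.

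Let $x$ be the test point, and use $g_y=\mathbf 1\{\langle w_y,x\rangle>\langle w_z,x\rangle\}$, which can be computed from $Z_{\lambda(y)}$. Then $\mathbb Eg_Y=\Pr(Y\ne z)$. Given $G_t$, the labels $Y'$ and $z$ are independent, identically distributed, and independent of $W$. Hence
$$\mathbb Eg_{Y'}\le\tfrac12\Pr(Y'\ne z)=\tfrac12\Pr(Y\ne z).$$
Thus $\Pr(Y\ne z)\le2\,\mathbb E\Delta$. Since $d^2\le4c$, Lemma 3 and Jensen's inequality give (11) with $\Gamma=2$ and $q=24d$.

**Removing the prior.** Put $\chi_0=\beta/c+1/n$, and choose
$$a=\lceil32\,\Gamma^2\varepsilon^{-2}\log c\rceil,\qquad b=\lceil32\,\Gamma^2\varepsilon^{-2}c\chi_0qh\rceil .$$
Since $h\le5m\log R$, the product $N=ab$ satisfies the claimed bound in both cases. Using $\sqrt u\le1+u$, we see that (11) is at most $\varepsilon/2+\varepsilon\bar\chi/(8\chi_0)$.

This holds for every prior. Apply the minimax theorem to the finite game whose payoff is the loss minus $\varepsilon\chi(\mathbf y)/(8\chi_0)$. We obtain one randomized rule whose expected loss on every admissible $\mathbf y$ is at most
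$$\frac\varepsilon2+\frac{\varepsilon\,\chi(\mathbf y)}{8\chi_0}.\tag{12}$$
The rule can be chosen to depend on the points only through the set of admissible arrays, so the choice is measurable.

**The learner.** Insert the test sample at a uniformly random position among the $N$ training samples. Set $x_{ij}=\psi(\widehat P_X^i,X_{ij})$, and apply the rule above to the test row. If no array is admissible, predict arbitrarily. The $N+1$ samples are independent and identically distributed, so the position of the test row is independent of the resulting array. The learner's error therefore equals the expected loss of the rule on the true label array $\mathbf Y$.

By A III, $\mathbb E\chi(\mathbf Y)\le\chi_0$. It remains to bound the probability that $\mathbf Y$ is not admissible. The variable $\|\Phi(\widehat P_X^i)-\Phi(P_X^i)\|$ has conditional mean at most $n^{-1/2}$ given the domain, and it has bounded differences $2/n$. Put $\eta=\log(4(N+1)/\varepsilon)\ge1$. By McDiarmid's inequality and a union bound, with probability at least $1-\varepsilon/4$,
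$$\|\Phi(\widehat P_X^i)-\Phi(P_X^i)\|\le\frac{1+\sqrt{2\eta}}{\sqrt n}\le\sqrt{\frac{6\eta}n}\qquad\text{for all }i.$$
On this event, A I and (2) show that replacing the true marginals by the empirical ones changes each score of the predictor in A II by at most $1/4$. So $\mathbf Y$ is admissible. By (12), the error is at most $\varepsilon/4+\varepsilon/2+\varepsilon/8<\varepsilon$. ∎
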